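# Universal consistency of probability bracketing for large-margin classifiers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A class probability can be estimated by training large-margin classifiers over a grid of class weights and bracketing the weight at which the predicted label changes. With the Gaussian kernel, each of these classifiers is consistent for every distribution. This article asks whether the probability estimate inherits that property. For support vector machines it does not. We construct a distribution in the plane, without label noise, under which the mean absolute error is at least nearly 1/2 for every small regularization parameter above $n^{-\log n}$, and is bounded away from zero for every larger one. We then identify the losses responsible. Within a class of convex losses that includes the hinge, logistic and distance-weighted losses, bracketing is universally consistent if and only if the loss is not a rescaled hinge on the positive half-line. In the consistent case the grid may be arbitrarily fine.

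*Some key words:* Class probability; Gaussian kernel; Hinge loss; Maximal inequality; Solution path; Weighting.

## 1. INTRODUCTION

A large-margin classifier that gives weights $1-\pi$ and $\pi$ to the positive and negative classes targets the sign of $p(x)-\pi$, where $p(x)=\mathrm{pr}(Y=1\mid X=x)$; see Lin et al. (2002). Wang et al. (2008) turned this into an estimator of $p$. They train classifiers on a grid of spacing $1/m$, and average the smallest weight that gives a negative label with the largest weight that gives a positive one. They recommend $m=\lfloor n^{1/2}\rfloor$. Multiclass versions were developed by Wu et al. (2010), Wang et al. (2019) and Zeng & Zhang (2022), and a related path algorithm by Yu et al. (2009).

Kernel classifiers are universally consistent (Steinwart, 2005), so one might expect the same of this estimator. The difficulty is that the fitted classifiers need not be nested, as Wang et al. (2008) and Lee & Scott (2010) observed, and one wrong label anywhere on the grid can move the bracket. Accordingly, Theorem 3 of Wang et al. (2008) bounds the $L_1$ error by a quantity of order $1/m$ plus $m$ times the error of one classifier. This yields consistency only when $m$ grows slowly relative to an unknown rate. Theorem 2 of Zeng & Zhang (2022) asserts consistency whenever the regularization parameter and the grid spacing tend to zero, with the proof omitted. To our knowledge, nobody has examined whether the errors of the individual classifiers really can accumulate.

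We show that for support vector machines they can. As the weight varies, a small set of misclassified inputs can sweep across nearly the whole distribution. Theorem 1 gives one noise-free distribution for which even an oracle choice of the regularization parameter fails, so the assertion just mentioned needs further conditions. Theorem 2 shows that neither a slowly growing grid nor a shrinking bandwidth, prescribed in advance, restores universal consistency. In contrast, Theorem 3 shows that any curvature of the loss at positive margins, before the loss reaches zero, prevents the accumulation. No upper bound on $m$ and no assumption on the distribution is then required.

The closest positive result is that of Langford & Zadrozny (2005), who count the positive labels along the grid and bound the excess squared error by the average regret of the classifiers. Bracketing depends on extremes over the grid, which an average does not control. Our construction draws on the classical moving-bump example, on the polynomial behaviour of Gaussian kernels at small scales (Driscoll & Fornberg, 2002), and on the use of points in convex position to steer a solution path (Gärtner et al., 2012).

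## 2. ESTIMATION

### 2.1. Large-margin classifiers

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$, with input marginal $P_X$ and empirical distribution $P_n$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, with norm $\|\cdot\|$. The Gaussian kernel is $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$.

For $0<\pi<1$, let $\hat f_\pi=\hat h_\pi+\hat b_\pi$ minimize
$$
F_\pi(f)=P_n[S_\pi(y)L\{yf(x)\}]+\tfrac12\lambda\|h\|^2 \tag{1}
$$
over $f=h+b$ with $h\in\mathcal H$ and $b\in\mathbb R$, where $S_\pi(1)=1-\pi$ and $S_\pi(-1)=\pi$. The following assumption is in force throughout.

*Assumption 1.* The loss $L$ is convex, nonincreasing and Lipschitz, with $L(0)>\inf L=0$. It has a locally Lipschitz derivative on $\{t:L(t)>0\}=(-\infty,t_0)$, where $0<t_0\le\infty$.

We say that $L$ is of *hinge type* if $t_0<\infty$ and $L$ is affine on $[0,t_0]$. The support vector machine loss $(1-t)_+$ is of hinge type. The logistic loss, the distance-weighted loss (Marron et al., 2007) and the large-margin unified losses with finite parameters (Liu et al., 2011) satisfy Assumption 1 and are not of hinge type.

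A minimizer of (1) exists whenever both labels occur in the sample, and our results hold for every measurable choice of it. If only one label occurs, the classifiers return that label.

### 2.2. Bracketing

On the grid $\{0,1/m,\dots,1\}$, assign the sign $+1$ to $\pi=0$ and the sign $-1$ to $\pi=1$. Algorithm 1 of Wang et al. (2008) computes
$$
\pi_*(x)=\min[\pi:\operatorname{sign}\{\hat f_\pi(x)\}=-1],\qquad
\pi^*(x)=\max[\pi:\operatorname{sign}\{\hat f_\pi(x)\}=1],
$$
and returns $\hat p=(\pi_*+\pi^*)/2$. We measure its error by $\|\hat p-p\|_1=\int|\hat p-p|\,dP_X$, and call it universally consistent if $E\|\hat p-p\|_1\to0$ for every $P$.

## 3. A SWEEPING SOLUTION PATH

### 3.1. A linear problem

In this section $L$ is of hinge type. Rescaling $f$ and (1) changes $\lambda$ only by a constant factor, so we assume that $L(t)=(1-t)_+$ for $t\ge0$.

Let $\tau$ be the reciprocal of a large integer. Put $N=\tau^{-12}$ and $\delta=N^{-2}$. For $i=1,\dots,N$, put $\theta_i=2/3+i/(6N)$ and $\alpha_i=1/\theta_i-1\in[1/5,1/2)$. Define $\Phi:\mathbb R^2\to\mathbb R^N$ by
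$$
\Phi_i(z)=v\prod_{l\ne i}(1+\alpha_lu),\qquad z=(u,v).
$$
The products form a basis of the polynomials in $u$ of degree less than $N$. Hence the functions $c-\xi^{\rm T}\Phi$, with $c\in\mathbb R$ and $\xi\in\mathbb R^N$, are exactly the functions $c+vg(u)$ with $\deg g<N$.

Table 1 defines $2N+6$ labelled points, which we call the *core*. Each has a positive coefficient, called its *load*. Here $e_i$ is the $i$th unit vector.

Table 1. *The core. In each row, $v$ is determined by the stated value of $\Phi$.*

| Points | $u$ | $\Phi(u,v)$ | Label | Load |
|---|---|---|---|---|
| Main points $z_i$ | $-1/\alpha_i$ | $e_i$ | $+1$ | $1/N$ |
| Guards | $-1/\alpha_i$ | $2N^7e_i$ | $-1$ | $N^{-7}$ |
| Anchor | $0$ | $0$ | $+1$ | $\tau$ |
| Anchor | $1$ | $0$ | $-1$ | $\tau^2$ |
| Driver | $0$ | $2(1,\dots,1)/(1+\delta)$ | $-1$ | $\tau^3$ |
| Selector | $0$ | $(1,\dots,1)/2$ | $+1$ | $4\tau^4$ |
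| Selector | $2$ | $\{\theta_i/(4-2\theta_i)\}_{i=1}^N$ | $+1$ | $\tau^4$ |
| Selector | $1$ | $(3\theta_i/2)_{i=1}^N$ | $-1$ | $2\tau^4/3$ |

The last two rows are attainable because $1/(1+\alpha_i)=\theta_i$ and $1/(1+2\alpha_i)=\theta_i/(2-\theta_i)$. Writing $\ell(z)$ for the load and $y(z)$ for the label, define the weighted risk on the core by
$$
T_r(c,\xi)=\sum_{y(z)=1}\ell(z)L\{c-\xi^{\rm T}\Phi(z)\}+r\sum_{y(z)=-1}\ell(z)L\{\xi^{\rm T}\Phi(z)-c\}.
$$
Let $r_j=(2-\theta_j)^{-2}\in[9/16,3/4]$ and $T_j^0=T_{r_j}\{1,(1+\delta)e_j\}$.

LEMMA 1. *For sufficiently small $\tau$ and every $j$, we have $T_j^0\le1$, and $T_{r_j}(c,\xi)\ge T_j^0+N^{-5}$ whenever $c-\xi_j\ge-\delta/2$.*

Since $c-\xi_j$ is the fitted value at $z_j$, every near-minimizer of $T_{r_j}$ misclassifies $z_j$. Informally, the anchors hold $c$ at 1 and the guards keep $\xi$ nonnegative. The driver requires $\sum_i\xi_i\ge1+\delta$, and the selectors make it cheapest to put this whole amount on coordinate $j$. These auxiliary points have total load $O(\tau)$, whereas the main points have total load 1.

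### 3.2. The Gaussian kernel

We now add very light points that force a Gaussian fit to have approximately the form $c-\xi^{\rm T}\Phi$ on the core, over a long range of $\lambda$.

Take an integer $D\ge2^{N^2}$ and put $B=D^{4N}$. For $l\ne i$ we have $1/(6N)\le|1-\alpha_l/\alpha_i|\le3/2$. It follows that the core lies in $[-D/2,D/2]^2$, and that each main point is at distance at least $1/D$ from every other core point. Let
$$
Q=[-B^4,B^4]\times[-B^{4N},B^{4N}],\qquad Q_0=[-B^4,B^4]\times\{0\}.
$$
Divide $Q$ into $D^3\times D^3$ congruent rectangles, and put in each a positive and a negative point of load $B^{3-8N}$. Divide $Q_0$ into $D^3$ equal segments, and put in each a positive and a negative point of load $B^{-1}$. These *background* points are chosen distinct and at distance at least 1 from the core.

The core and the background together form a *block*. Given $\rho\in[\tau,1]$, define the *mass* of a positive point to be its load, and that of a negative point to be its load divided by $\rho$. The points other than the main ones have total mass at most $3\tau$.

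Consider the copy of the block under the map $z\mapsto x_0+\eta z$, and let $G\ge N$ be an integer. Let $U$ be the disc of radius $1/G$ about $x_0$, and let $U_i$ be the closed disc of radius $\eta B^{-10N}$ about $x_0+\eta z_i$.

*Condition 1.* We have $\sigma\le G$, $B^{10N}\le\sigma/\eta\le e^G$ and $G^7\le\log(1/\lambda)\le D$.

*Condition 2.* All observations lie within distance 1 of $x_0$. Each observation in $U$ either lies in some $U_i$, or coincides in position and label with a nonmain point of the copy.

*Condition 3.* For some $\nu\ge1/G$, the $P_n$-measure of each nonmain point, and that of the positive observations in each $U_i$, is $\nu$ times the corresponding block mass, up to relative error $N^{-6}$. The negative observations in $\bigcup_iU_i$ have $P_n$-measure at most $\nu N^{-6}$.

LEMMA 2. *Let $K$ be Gaussian and $\tau$ sufficiently small, depending only on $L$. Under Conditions 1–3, for every $m\ge N^7$ and every $j$ there is a grid weight $\pi$, with $\rho/2\le\pi/(1-\pi)\le\rho$, such that $\hat f_\pi<0$ throughout $U_j$.*

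The observations outside $U$ may have arbitrary labels and frequencies. This allows many blocks to be combined.

## 4. ASYMPTOTIC THEORY

### 4.1. Losses of hinge type

Replacing each main point by a smaller block, and repeating, gives the following result.

THEOREM 1. *Let $L$ be of hinge type, let $K$ be Gaussian and let $0<\epsilon<1/2$. There is a distribution on $[0,1]^2\times\{\pm1\}$, with $p$ taking only the values 0 and 1, that has the following property. For every compact $\Sigma\subset(0,\infty)$ there are constants $\lambda_0,c_0>0$ such that, almost surely for all large $n$, simultaneously for all $m\ge\log n$, $\sigma\in\Sigma$ and $\lambda\ge n^{-\log n}$:*

*(a) if $\lambda\le\lambda_0$, then $P_X\{x:p(x)=1,\ \pi_*(x)\le\epsilon\}\ge1-\epsilon$ and $\|\hat p-p\|_1\ge1/2-\epsilon$;*

*(b) if $\lambda>\lambda_0$, then $\|\hat p-p\|_1\ge c_0$.*

The conclusion is simultaneous, so it covers every data-driven or oracle choice of $\lambda\ge n^{-\log n}$. It also covers the recommended grid $m=\lfloor n^{1/2}\rfloor$ and the choice of $\sigma$ as the median distance between the classes, which eventually stays in a compact subset of $(0,\infty)$. By Pinsker's inequality, the generalized Kullback–Leibler loss is bounded away from zero too.

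Discarding weights near 0 and 1 does not help. The proof takes $\rho=\tau$ in each block to make the error large. With $\rho=1$, the same proof places the wrong labels at weights between 1/3 and 1/2.

If the distribution may depend on the tuning sequences, the bandwidth may shrink at any rate and the grid may grow arbitrarily slowly.

THEOREM 2. *Let $L$, $K$ and $\epsilon$ be as in Theorem 1. Let $m_n\to\infty$, let $\sigma_n>0$ be bounded above, and let $\lambda_n\to0$ with $\lambda_n\ge n^{-\log n}$. There is a distribution on $[0,1]^2\times\{\pm1\}$, with $p$ taking only the values 0 and 1, for which $\limsup_n\|\hat p-p\|_1\ge1/2-\epsilon$ almost surely.*

### 4.2. Other losses

Curvature of the loss limits how fast the fitted values can move as $\pi$ varies. Put
$$
\Gamma(t,t')=L(t)+L(t')-2L\{(t+t')/2\},\qquad W(\pi)=F_0(\hat f_\pi).
$$

LEMMA 3. *Suppose that both labels occur in the sample. Then $W$ is nondecreasing, $0\le W(\pi)\le L(0)/(1-\pi)$, and, for $0<\pi<\pi'<1$,*
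$$
P_n\{S_\pi(y)\Gamma(y\hat f_\pi,y\hat f_{\pi'})\}+\tfrac14\lambda\|\hat h_\pi-\hat h_{\pi'}\|^2\le\{W(\pi')-W(\pi)\}\log(\pi'/\pi). \tag{2}
$$

For the hinge loss, $\Gamma$ vanishes when a margin moves between $1$ and $-1$. For a loss not of hinge type, (2) leads to a maximal inequality that does not involve $m$.

THEOREM 3. *Suppose that $L$ is not of hinge type. Let $K$ be a fixed continuous kernel with $K(x,x)\le1$ such that $\mathcal H$ is dense in $L_1(P_X)$. If $\lambda_n\to0$ and $n\lambda_n^2/\log(1/\lambda_n)\to\infty$, then $E\|\hat p-p\|_1\to0$ for every sequence $m_n\to\infty$.*

The Gaussian space is dense in $L_1(P_X)$ for every $P_X$ (Steinwart & Christmann, 2008, § 4.6). Also, a Gaussian fit to data lying in a plane in $\mathbb R^d$ agrees on that plane with the two-dimensional fit. Theorems 2 and 3 therefore give a characterization.

COROLLARY 1. *Fix a Gaussian kernel on $\mathbb R^d$, $d\ge2$, and sequences with $m_n\to\infty$, $\lambda_n\to0$ and $n\lambda_n^2/\log(1/\lambda_n)\to\infty$. Under Assumption 1, $\hat p$ is universally consistent if and only if $L$ is not of hinge type.*

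An arbitrarily small change of the hinge thus suffices. For any $\gamma>0$, take $L(t)=(1-t)_++\gamma(1-t)_+^2$ for $t\ge0$, continued along its tangent for $t<0$. This loss keeps the kink at 1 and vanishes beyond it. Its unweighted population minimizer distinguishes only probabilities within $O(\gamma)$ of 1/2, in line with the trade-off found by Bartlett & Tewari (2007). Nevertheless, bracketing recovers every probability under every distribution.

The distributions in Theorems 1 and 2 are singular, and we make no claim of failure for smooth designs or at moderate sample sizes. The results do not settle the hinge loss in dimension one, or the nonconvex $\psi$-loss.

## APPENDIX

### Proofs

In the proofs of Lemmas 1 and 2, $C$ denotes constants depending only on $L$, and $\tau$ is sufficiently small.

*Proof of Lemma 1.* Write $r=r_j$ and $\xi_\bullet=\sum_i\xi_i$, and call $\{1,(1+\delta)e_j\}$ the reference solution. Its margins are all at least $-1$, and it has zero loss at $z_i$ for $i\ne j$. Hence $T_j^0\le C\tau\le1$.

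By convexity, $L(t)\ge(1-t)_+$ for all $t$, and the slope of $L$ is at most $-1$ on $(-\infty,0]$. Assumption 1 gives $L(-\delta)\le1+\delta+C\delta^2$. We bound from below the contribution of each group of points to $\Delta=T_r(c,\xi)-T_j^0$.

For the main points, let $\omega_i=\{1-\tau^{-6}(\theta_i-\theta_j)^2\}_+$. Then $\omega_j=1$, $N^{-1}\sum_i\omega_i\le13\tau^3$ and $L(t)\ge\omega_i(1-t)$. These points therefore contribute at least
$$
N^{-1}\Big\{\sum_i\omega_i\xi_i-(1+\delta)\Big\}-13\tau^3|c-1|-CN^{-5}.
$$

The anchors contribute $\tau L(c)+r\tau^2\{L(-c)-L(-1)\}\ge\tau^2|c-1|/2$. The guards contribute at least $\sum_i(-\xi_i)_+-N^{-6}|c-1|-CN^{-6}$. The driver has zero loss at the reference solution, and contributes at least $\tau^3(1+\delta-\xi_\bullet)_+/2-\tau^3|c-1|$.

At the reference solution the selectors have margins in $[0,1]$, where $L(t)=1-t$. With $\kappa(\theta)=2+\theta/(4-2\theta)-r\theta$, they contribute at least
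$$
\tau^4\Big\{\sum_i\kappa(\theta_i)\xi_i-(1+\delta)\kappa(\theta_j)\Big\}-5\tau^4|c-1|.
$$

On $[2/3,5/6]$ we have $1\le\kappa\le3$ and $\kappa''\ge27/32$, and $\kappa'(\theta_j)=0$ by the choice of $r$. Thus $k_i=\omega_i/N+\tau^4\kappa(\theta_i)$ lies in $(0,4\tau^4]$, and for $i\ne j$,
$$
k_i-k_j\ge\big(\tfrac{27}{64}\tau^4-\tau^6\big)(\theta_i-\theta_j)^2\ge\frac{\tau^4}{108N^2}.
$$
Adding the contributions gives
$$
\begin{aligned}
\Delta&\ge\tau^3|c-1|+\tfrac12\tau^3(1+\delta-\xi_\bullet)_++k_j(\xi_\bullet-1-\delta)+\sum_{i\ne j}\{(k_i-k_j)\xi_i+(-\xi_i)_+\}-CN^{-5}\\
&\ge\frac{\tau^4}{108N^2}\Big\{|c-1|+(1+\delta-\xi_\bullet)_++\sum_{i\ne j}|\xi_i|\Big\}-CN^{-5}.
\end{aligned}
$$
The last expression in braces is at least $c-\xi_j+\delta\ge\delta/2$. Hence $\Delta\ge(\tau^{-8}/216-C)N^{-5}\ge N^{-5}$. ∎

*Proof of Lemma 2.* We use three standard facts.

(i) A polynomial $q$ of degree at most $D$ on $[-R,R]$ satisfies Markov's inequality $\sup|q'|\le D^2\sup|q|/R$ (Borwein & Erdélyi, 1995).

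(ii) With $s=(x-x_0)/\sigma$, the functions $(2^{|a|}/a!)^{1/2}s^ae^{-|s|^2}$, for multi-indices $a$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

(iii) By the reproducing property, every directional derivative of order $l$ of $h\in\mathcal H$ is bounded by $\|h\|\{(2l)!/l!\}^{1/2}\sigma^{-l}\le\|h\|\,l!\,(2/\sigma)^l$.

Condition 1 gives $G^7\le D$ and $B\le e^G$, and implies that the copy of the block lies in $U$. Since $m\ge N^7$, some grid weight $\pi\le1/2$ has odds $\pi/(1-\pi)$ equal to $\rho r_j$ up to relative error $N^{-6}$. Write $f=h+b=\hat f_\pi$.

By Condition 3, up to relative error $3N^{-6}$, a positive block point has coefficient $(1-\pi)\nu\ell(z)$ in $F_\pi$, and a negative one has coefficient $(1-\pi)\nu r_j\ell(z)$. Here a main point stands for the positive observations in its disc. Since $F_\pi(f)\le F_\pi(0)\le1$, we obtain
$$
\|h\|\le(2/\lambda)^{1/2},\qquad -y(z)f(x)\le5G/\ell(z), \tag{A1}
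$$
where $x=x_0+\eta z$ for a nonmain point $z$, and $x$ is some point of $U_i$ for $z=z_i$.

*Step 1: the form of the fit on the core.* Let $q$ be the Taylor polynomial of degree $D$ of $f(x_0+\eta z)$ at $z=0$. On $Q$ we have $2\eta|z|/\sigma\le1/B$. By (iii), the remainder on $Q$ is at most $2e^{D/2}B^{-D-1}\le1/B$.

By (A1) and continuity, each small rectangle of $Q$ contains a point where $|q|\le5GB^{8N-3}+1$. By (i), $q$ varies by at most $4D^{-1}\sup_Q|q|$ on such a rectangle. The same reasoning applies to $Q_0$, so
$$
\sup_Q|q|\le B^{8N-2},\qquad\sup_{Q_0}|q|\le B^2.
$$
Further applications of (i) give $\sup_Q|\nabla q|\le B^{8N}$ and
$$
\sup_{Q_0}|\partial_uq|\le D^2B^{-2},\qquad
\sup_Q|\partial_v^2q|\le D^4B^{-2},\qquad
\sup_Q|\partial_u^N\partial_vq|\le D^{2N+2}B^{-2}.
$$

Let $q_0$ be $q(0,0)$ plus $v$ times the Taylor polynomial of degree $N-1$ of $\partial_vq(u,0)$ at $u=0$. Then $q_0=c-\xi^{\rm T}\Phi$ for some $(c,\xi)$. Taylor's formula gives $|q-q_0|\le3D^{3N+3}B^{-2}\le1/B$ on $[-D,D]^2$. Consequently, for every core point $z$,
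$$
|f(x_0+\eta z')-q_0(z)|\le3/B\qquad(|z'-z|\le B^{-10N}). \tag{A2}
$$
All core loads are at least $N^{-7}$, so (A1) and (A2) give $-y(z)q_0(z)\le D^2$ on the core. The anchors then yield $|c|\le D^2$, and the main points and guards yield $|\xi_i|\le2D^2$.

*Step 2: a competing function.* Let $g=1-(1+\delta)\Phi_j-q_0$. This polynomial involves only the monomials $1,v,vu,\dots,vu^{N-1}$, and its absolute coefficients sum to at most $D^3$. With $J=G^5$, define
$$
h_1(x)=g\{(x-x_0)/\eta\}\,(1-|x-x_0|^2)^J\exp(-|x-x_0|^2/\sigma^2).
$$
We compare $F_\pi(f+h_1)$ with $F_\pi(f)$ term by term.

As a function of $s$, the polynomial factor of $h_1$ has degree at most $3J$, and its absolute coefficients sum to at most $D^3e^{NG}(1+2G^2)^J$. By (ii),
$$
\|h_1\|\le D^3e^{NG}(1+2G^2)^J(3J)^{3J/2}\le\exp(G^6).
$$
Since $\lambda\le\exp(-G^7)$, the penalty increases by at most $(2\lambda)^{1/2}\|h_1\|+\lambda\|h_1\|^2/2\le1/B$.

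At observations outside $U$, we have $|h_1|\le D^3e^{NG}N^N\exp(-J/G^2)\le1/B$. Their total loss increases by at most $C/B$.

At background points, $|h_1|\le|g|$, which is at most $D^3B^{8N-4}$ on $Q$ and at most $D^3$ on $Q_0$. Since $\nu\le2$, their total loss increases by at most $CD^9/B$.

Finally, let $z$ and $z'$ be as in (A2). At $x_0+\eta z'$, the product of the last two factors of $h_1$ is within $(J\sigma^2+1)D^2B^{-20N}\le B^{-2}$ of 1. Both $|g|$ and $|\nabla g|$ are at most $B$ on $[-D,D]^2$. Thus $(f+h_1)(x_0+\eta z')$ is within $5/B$ of $1-(1+\delta)\Phi_j(z)$. In particular, the negative observations in $\bigcup_iU_i$ have total loss at most $C\nu N^{-6}$ under $f+h_1$.

*Step 3: conclusion.* These bounds, (A2) and the optimality of $f$ give
$$
0\le(1-\pi)\nu\{(1+3N^{-6})T_j^0-(1-3N^{-6})T_{r_j}(c,\xi)+CN^{-6}\}+CD^9/B.
$$
As $T_j^0\le1$ and $\nu\ge1/G$, it follows that $T_{r_j}(c,\xi)\le T_j^0+CN^{-6}<T_j^0+N^{-5}$. Lemma 1 gives $q_0(z_j)<-\delta/2$. By (A2), $f<0$ on $U_j$. ∎

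*Construction for Theorems 1 and 2.* We normalize $L$ as in § 3.1. The lower bound on $\lambda$ then implies $\log(1/\lambda)\le2(\log n)^2$ for large $n$.

Choose $M$ distinct starting points within distance 1/4 of the centre of the unit square, each with probability $1/M$. The $k$th of them is the parent for stage $k$, for $k=1,\dots,M$. Take $\tau_1\le\epsilon/8$ sufficiently small, and put $\tau_{k+1}=\tau_k^{100}$.

At stage $k$, replace each parent $x_0$ by the copy, at $x_0$ and with scale $\eta_k$, of a block with parameters $\tau_k$, $D_k$ and $\rho=\tau_k$. Divide the probability of the parent in proportion to the block masses. The main points become the parents for stage $k+M$, and the other points remain as labelled atoms.

A copy has radius at most $R_k=2\eta_kB_k^{4N_k}$. We require $10R_1$ to be smaller than 1 and than all distances between starting points, and
$$
R_{k+1}\le\tfrac12\eta_kB_k^{-10N_k}. \tag{A3}
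$$
The descendants of a main point of stage $k$ then stay in its disc $U_i$. By induction, the rest of the support is at distance at least $\eta_k/(2D_k)$ from that point.

The limiting distribution consists of distinct labelled atoms and a measure on a Cantor set $\mathcal C$ disjoint from them. We give $\mathcal C$ the label $+1$, so $p$ takes only the values 0 and 1. The support lies in the unit square and has diameter less than 1. Hence Condition 2 holds for every copy of stage $k>M$, provided that
$$
G>2D_{k-M}/\eta_{k-M}. \tag{A4}
$$

We have $P_X(\mathcal C)\ge1-3\sum_k\tau_k\ge1-\epsilon/2$. Similarly, the fraction of the probability of a main point of stage $k$ that ends in atoms is at most $4\tau_k^{100}=o(N_k^{-6})$. At stage $k$, the ratio $\nu$ of probability to block mass is at least $(2M)^{-1}\prod_{l<k}(2N_l)^{-1}$, which exceeds $1/N_k$ for large $k$. Every atom and disc of that stage then has probability at least $B_k^{-8N_k}$.

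Apply Hoeffding's inequality, with deviation $n^{-1/3}$, to each label in each such atom and disc, for all stages satisfying
$$
B_k^{27N_k}\le n. \tag{A5}
$$
There are $O(n^2)$ such events, and the deviation is at most $B_k^{-N_k}$ times the probability of the atom or disc. By the Borel–Cantelli lemma, almost surely for all large $n$, Condition 3 holds for every copy of every stage that satisfies (A5) and exceeds a fixed nonrandom index.

*Proof of Theorem 1.* Take $M\ge2/\epsilon$, $D_k=2^{N_k^2}$ and $\eta_k=B_k^{-11N_k}=2^{-44N_k^4}$. Since $N_{k+1}=N_k^{100}$, (A3) holds, and so does the requirement on $R_1$ when $\tau_1$ is small.

For (a), choose $l$ with $D_l\le\log(1/\lambda)<D_{l+1}$. Taking $\lambda_0$ small makes $l$ as large as needed. Put $G=2^{N_l}$, and consider the stages $k=l+1,\dots,l+M-1$. We have $G^7\le\log(1/\lambda)\le D_k$, and $N_k$ is at most a fixed power of $N_l$. Hence $G\ge N_k$ and Condition 1 hold for all $\sigma\in\Sigma$ when $l$ is large. Since $k-M\le l-1$, (A4) holds as well.

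Moreover, $D_l\le2(\log n)^2$, so $N_k$ is at most a fixed power of $\log\log n$. For large $n$ this gives (A5) and $N_k^7\le\log n\le m$, uniformly in $\lambda$.

Lemma 2 now gives $\pi_*\le\tau_k\le\epsilon$ on every disc $U_i$ of these $M-1$ stages. The stages descend from distinct starting points, so their discs cover a part of $\mathcal C$ of probability at least $1-\epsilon/2-1/M\ge1-\epsilon$. On this part $p=1$ and $\hat p\le(1+\epsilon)/2$. Thus $\|\hat p-p\|_1\ge(1-\epsilon)^2/2\ge1/2-\epsilon$.

For (b), the bound $\|\hat h_\pi\|\le(2/\lambda_0)^{1/2}$ and fact (iii) show that all fitted functions have a common Lipschitz constant. Fix $k$ so large that each of them varies by less than 1/2 over the descendants of any parent for stages $k,\dots,k+M-1$.

Put $\pi_0=1/\{10L(-1)\}$. For large $n$, there is a grid weight $\pi\in[\pi_0/2,\pi_0]$, and at least half of the observations lie in $\mathcal C$. Comparison with the constant function 1 gives $F_\pi(\hat f_\pi)\le1/10<(1-\pi)/4$. Hence $\hat f_\pi>1/2$ at some point of $\mathcal C$.

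That point descends from a copy belonging to one of the $M$ fixed stages, and $\hat f_\pi>0$ at the negative anchor of this copy. At that anchor $p=0$ and $\hat p\ge\pi^*/2\ge\pi_0/4$. There are finitely many such anchors, each of positive probability, and (b) follows. ∎

*Proof of Theorem 2.* Take $M=1$, and choose $n_1<n_2<\cdots$ inductively, with
$$
D_k=\lceil\log(1/\lambda_{n_k})\rceil,\qquad G_k=\lfloor D_k^{1/8}\rfloor,\qquad\eta_k=\sigma_{n_k}B_k^{-10N_k}.
$$
Hold the earlier stages and $N_k$ fixed, and let $n_k\to\infty$. Then $D_k$, $G_k$ and $m_{n_k}$ tend to infinity, while $R_k\to0$. Also, $B_k$ is a fixed power of $D_k$, and $D_k\le3(\log n_k)^2$.

We can therefore choose $n_k$ so that $D_k\ge2^{N_k^2}$, $G_k\ge N_k$, $m_{n_k}\ge N_k^7$, Condition 1 and the requirements (A3)–(A5) on stage $k$ all hold, with $G=G_k$ and $n=n_k$. For $k=1$ we impose the requirement on $R_1$ in place of (A3) and (A4). By Lemma 2, almost surely for all large $k$, we have $\pi_*\le\tau_k$ throughout $\mathcal C$ at sample size $n_k$. The result follows as in Theorem 1(a). ∎

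*Proof of Lemma 3.* The bounds on $W$ follow from $0\le(1-\pi)F_0\le F_\pi$ and $F_\pi(\hat f_\pi)\le L(0)$. Since $F_\pi=(1-\pi/\pi')F_0+(\pi/\pi')F_{\pi'}$, optimality at both weights gives
$$
0\le F_\pi(\hat f_{\pi'})-F_\pi(\hat f_\pi)\le(1-\pi/\pi')\{W(\pi')-W(\pi)\}.
$$
In particular, $W$ is nondecreasing. The left side of (2) equals $F_\pi(\hat f_\pi)+F_\pi(\hat f_{\pi'})-2F_\pi\{(\hat f_\pi+\hat f_{\pi'})/2\}$, which is at most $F_\pi(\hat f_{\pi'})-F_\pi(\hat f_\pi)$. Finally, $1-\pi/\pi'\le\log(\pi'/\pi)$. ∎

From here on, write $w=-L'$, which is positive on $(-\infty,t_0)$. Constants may depend on all fixed quantities, but not on $n$ or the grid.

LEMMA A1. *Assume the conditions of Theorem 3 and $0<\mathrm{pr}(Y=1)<1$. Let $0<a_1<a_2<a_3<t_0$ and $y_0\in\{\pm1\}$ satisfy $w(y_0a_1)\ne w(y_0a_2)$. Let $\mathcal I$ be a compact subinterval of $(0,1)$ with right endpoint $\bar\pi$; if $y_0=1$, the interval $\mathcal I=(0,\bar\pi]$ is also allowed. Let $A$ be a measurable set with*
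$$
\inf_{x\in A}\big[(1-\bar\pi)p(x)w(a_3)-\bar\pi\{1-p(x)\}w(-a_3)\big]>0. \tag{A6}
$$
*If $\underline f$ is the minimum of $\hat f_\pi$ over the grid weights in $\mathcal I$, then $E\,P\{x\in A,\ y=y_0,\ \underline f(x)\le0\}\to0$.*

*Proof.* We may restrict attention to the event, of probability tending to 1, that each label has at least half its expected frequency. Let $\bar t$ be the projection of $t$ onto $[a_1,a_2]$, and put
$$
\chi(t)=\frac{w(y_0\bar t)-w(y_0a_2)}{w(y_0a_1)-w(y_0a_2)}.
$$
This Lipschitz function takes values in $[0,1]$, equals 1 for $t\le a_1$ and vanishes for $t\ge a_2$. Let $I_0$ be the indicator of $\{x\in A,\ y=y_0\}$.

*Step 1: a fixed weight.* Fix $\pi\in\mathcal I$. The inequalities $F_\pi(\hat f_\pi)\le L(0)$ and $L(t)\ge-w(0)t$ show that $\|\hat h_\pi\|$ and $|\hat b_\pi|$ are $O(\lambda^{-1/2})$. The functions obeying such bounds have Rademacher complexity $O\{(n\lambda)^{-1/2}\}$. By symmetrization and contraction (Ledoux & Talagrand, 1991, Ch. 4), the empirical means of $S_\pi L(yf)$ and $I_0\chi(f)$ approach their population means in probability, uniformly over these functions.

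Let $V_x(t)=(1-\pi)p(x)L(t)+\pi\{1-p(x)\}L(-t)$. Comparison with fixed elements of $\mathcal H$, together with the density of $\mathcal H$, gives
$$
\int[V_x\{\hat f_\pi(x)\}-\inf_tV_x(t)]\,dP_X(x)\to0
$$
in probability. By (A6), $V_x'(a_3)\le-c_1$ on $A$ for some $c_1>0$. Convexity then gives $V_x(t)-\inf V_x\ge c_1(a_3-a_2)\chi(t)$ on $A$. Hence
$$
E\,P_n\{I_0\chi(\hat f_\pi)\}\to0. \tag{A7}
$$

If $y_0=1$, we also have a bound uniform in $\pi\in\mathcal I$. Increasing the intercept cannot decrease $F_\pi$, so $(1-\pi)w(a_2)P_n(y=1,\ \hat f_\pi<a_2)\le C\pi$. Thus
$$
P_n\{I_0\chi(\hat f_\pi)\}\le C\pi. \tag{A8}
$$

*Step 2: all weights, on the sample.* For $t<t'$,
$$
\Gamma(t,t')=\int_t^{t'}\min(u-t,t'-u)\,L''(du).
$$
Between $y_0a_1$ and $y_0a_2$, the measure $L''$ has a density bounded by some $C_1$. If this part of $L''$ gives mass $\mu$ to $[t,t']$, at least half of that mass lies at distance $\mu/(4C_1)$ or more from both endpoints. Therefore $\Gamma(t,t')\ge\mu^2/(8C_1)$. Consequently, for all $t$ and $t'$,
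$$
\{\chi(t)-\chi(t')\}^2\le C\,\Gamma(y_0t,y_0t'). \tag{A9}
$$

Fix $\zeta>0$ and put $s_l=\bar\pi e^{-l\zeta}$ for $l\ge0$. For each $s_l\in\mathcal I$, list the grid weights in $(s_{l+1},s_l]\cap\mathcal I$, together with $s_l$, as $\pi_1<\dots<\pi_k=s_l$. If $\hat f_{\pi_i}(x)<a_1$ for some $i$, the Cauchy–Schwarz inequality gives, at $x$,
$$
1\le2\chi(\hat f_{s_l})+2\zeta\sum_{i<k}\frac{\{\chi(\hat f_{\pi_{i+1}})-\chi(\hat f_{\pi_i})\}^2}{\log(\pi_{i+1}/\pi_i)}.
$$
The factor $S_\pi(y_0)$ is bounded below on $\mathcal I$. Averaging over the sample, applying (A9) and (2), and summing the increments of $W$, we obtain
$$
P_n(x\in A,\ y=y_0,\ \underline f<a_1)\le2\sum_{l:\,s_l\in\mathcal I}P_n\{I_0\chi(\hat f_{s_l})\}+C\zeta, \tag{A10}
$$
where $C$ does not depend on $\zeta$. The expectation of the sum tends to zero by (A7); when the sum is infinite, (A8) justifies dominated convergence. Since $\zeta$ is arbitrary, the expectation of the left side of (A10) tends to zero.

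*Step 3: passage to the population.* Comparison of $\hat f_\pi$ with the constant $\hat b_\pi+\|\hat h_\pi\|\ge\hat f_\pi$ gives $\lambda\|\hat h_\pi\|^2\le C\pi\|\hat h_\pi\|$. Thus, for a small constant $c_2>0$, the functions $\hat h_\pi$ with $\pi\le c_2\lambda$ form a set of diameter at most $a_1/2$ in $\mathcal H$.

By (2) and the Cauchy–Schwarz inequality, the polygon joining the $\hat h_\pi$ at the remaining grid weights in $\mathcal I$ has length at most $C\{\lambda^{-1}\log(1/\lambda)\}^{1/2}$. The grid weights in $\mathcal I$ can therefore be split into at most $M_n=\lceil C\{\lambda^{-1}\log(1/\lambda)\}^{1/2}\rceil$ groups, in each of which the $\hat h_\pi$ have diameter at most $a_1/2$.

From each group select a fit with the smallest intercept, and let $\tilde f$ be the minimum of the selected fits. Then $\underline f\le\tilde f\le\underline f+a_1/2$. Let $\varphi$ equal 1 on $(-\infty,a_1/2]$, equal 0 on $[a_1,\infty)$, and be linear in between. We have
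$$
I(\underline f\le0)\le\varphi(\tilde f)\le I(\underline f<a_1).
$$

The function $\varphi(\tilde f)$ is a maximum of at most $M_n$ functions $\varphi(h+b)$ with $\|h\|\le C\lambda^{-1/2}$. Truncating $b$ at $\pm(\|h\|+a_1)$ leaves each of these functions unchanged, so their class has Rademacher complexity $O\{(n\lambda)^{-1/2}\}$. The complexity of a class of maxima is at most the sum of the complexities, by contraction and the identity $\max(t,t')=(t+t'+|t-t'|)/2$. Hence
$$
E(P-P_n)\{I_0\varphi(\tilde f)\}\le CM_n(n\lambda)^{-1/2}\le C\Big\{\frac{\log(1/\lambda)}{n\lambda^2}\Big\}^{1/2}\to0.
$$
Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 3.* The result is immediate if $Y$ is constant, so assume that it is not. Fix $\bar\pi\in(0,1)$ and $\gamma>0$, and let $A=\{x:p(x)\ge\bar\pi+\gamma\}$. We show that, for $X$ independent of the sample,
$$
\mathrm{pr}\{X\in A,\ \pi_*(X)\le\bar\pi\}\to0. \tag{A11}
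$$

The loss is not affine on $[0,t_0)$. This is the hypothesis when $t_0<\infty$, and follows from $L(0)>\inf L=0$ otherwise. There are therefore $0<a_1<a_2<a_3<t_0$ with $w(a_1)\ne w(a_2)$. For sufficiently small $\pi_0\in(0,\bar\pi)$, Lemma A1 applies with $y_0=1$ to the set $A$ and the interval $(0,\pi_0]$. It also applies with $y_0=1$ to the set $A\cap\{p>1-\pi_0\}$ and the interval $(0,\bar\pi]$.

It remains to treat $A\cap\{p\le1-\pi_0\}$ and the interval $[\pi_0,\bar\pi]$. The function $\phi(t)=w(-t)-w(t)$ is continuous and nondecreasing on $[0,t_0)$, vanishes at 0, and is not identically zero. Let $t_1<t_0$ be its largest zero, so that $w(\pm t_1)=w(0)$.

As $a_3\downarrow t_1$, the expression in (A6) tends uniformly to $w(0)\{p(x)-\bar\pi\}\ge w(0)\gamma$. Fix a new $a_3>t_1$ for which (A6) holds, and then $t_1<a_1<a_2<a_3$ with $\phi(a_1)<\phi(a_2)$. At least one $y_0$ satisfies $w(y_0a_1)\ne w(y_0a_2)$, so Lemma A1 applies again.

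In each of the three cases, $\mathrm{pr}(Y=y_0\mid X=x)$ is bounded below on the set concerned. The restriction $y=y_0$ can therefore be removed, which proves (A11).

Letting $\bar\pi$ run over the multiples of $\gamma$ in $(0,1)$ gives $\mathrm{pr}\{\pi_*(X)\le p(X)-2\gamma\}\to0$. Exchanging the classes gives $\mathrm{pr}\{\pi^*(X)\ge p(X)+2\gamma\}\to0$. Since $\pi_*\le\pi^*+1/m_n$, both $\pi_*(X)$ and $\pi^*(X)$ converge to $p(X)$ in probability. Bounded convergence completes the proof. ∎
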